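\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\TId}{\operatorname{TId}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\x}{\mathbf{x}}
\renewcommand{\phi}{\varphi}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[A polynomial McNaughton theorem]{A polynomial McNaughton theorem for descriptions with unary coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
McNaughton's Theorem states that every continuous piecewise linear function $[0,1]^n\to[0,1]$ with integer coefficients is represented by a formula of \L{}ukasiewicz logic. We show that such a formula can be computed in polynomial time, with $n$ unbounded, from the linear pieces and the inequalities defining their regions, when all coefficients are written in unary. The formula has logarithmic depth and no auxiliary variables, and the regions need not satisfy the lattice property. We also show that the classical route, through maxima and minima of the function's own pieces, cannot give this result. For some $\varepsilon>0$, there are functions described by convex regions in unary size $s$ for which every min--max formula in their own pieces, of any depth, has at least $2^{s^\varepsilon}$ leaves, even if any error smaller than $1/2$ is allowed.
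\end{abstract}

\maketitle

\section{Introduction}

An \emph{explicit logical twin} of a function, or of a neural network computing it, is a single formula whose truth value is the value of that function. In classical logic, a list of the subcubes on which a Boolean function is true is already such a formula. For \L{}ukasiewicz logic, the corresponding description is a \emph{regional format}: a list of linear pieces, each with a polyhedron on which it agrees with the function. McNaughton's Theorem guarantees a formula whenever the function is continuous and the pieces have integer coefficients \cite{McN1951}. However, all connectives of this logic are continuous, so none of them tests membership in a region. How long must the formula be?

The standard proofs refine the regions, either until the pieces are linearly ordered on each of them or until they form a unimodular triangulation \cite{Mun1994,CDM2000}. These refinements may be exponential in the number of variables. Aguzzoli studied formula length for one variable \cite{Agu1998}, and Zhang and B\"olcskei extract formulas from neural networks, possibly of exponential length \cite{ZB2024}. Polynomial-size networks have recently been obtained for efficiently computable support functions of integral polytopes \cite{VEF2026}, but a network may reuse intermediate values, which a formula cannot do.

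Preto and Finger obtained a polynomial translation from regional formats by making two concessions \cite{PF2022}. First, their representation is implicit: it uses auxiliary variables, whose values are fixed by a set of side formulas. This also lets them treat rational coefficients written in binary. Second, the regions must satisfy the \emph{lattice property}, which makes the function a maximum of minima of its pieces with one minimum per region. Later, they gave polynomial-size implicit twins of neural networks by following the architecture \cite{PF2026}. In their experiments the lattice property fails only rarely \cite{PF2025,PF2026}. They ask for a procedure that corrects such failures, and to what extent lattice representations still approximate the function when they occur.

In this work, we show that neither concession is needed for integer coefficients written in unary. An explicit twin of logarithmic depth can then be computed in polynomial time, with an exponent independent of the number of variables (Theorem~\ref{thm:main}). The regions may overlap and may be given by arbitrary Boolean formulas in linear inequalities. Unary notation is unavoidable for the pieces, since a slope $c$ requires $c$ occurrences of a variable. We also use it for the inequalities. When the regions are convex and adjacent ones carry different pieces, the bound depends only on the dimension, the number of regions and the coefficients of the pieces (Corollary~\ref{cor:intrinsic}). For rational coefficients in binary, the same construction gives an implicit twin in polynomial time without the lattice property (Corollary~\ref{cor:modsat}).

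Our construction uses linear functions that are not pieces of the given function. We prove that maxima and minima of the pieces alone do not suffice. Every continuous piecewise linear function on a cube is such a combination of its pieces \cite{TM1999,Ovc2002}, and the analogous formulas for polyhedra have polynomial size in fixed dimension \cite{PY1990}. In unbounded dimension, we construct regional formats of unary size $s$, with convex regions, for which every min--max formula in the pieces has $2^{s^{\Omega(1)}}$ leaves (Theorem~\ref{thm:lower}). This holds at any depth and for any uniform error below $1/2$. So, in the worst case, the lattice property cannot be restored at polynomial cost by subdividing regions, and short lattice formulas in the pieces approximate no better than the constant $1/2$.

Several of our tools come from elsewhere. The lower bound uses the Karchmer--Wigderson game \cite{KW1990} and Razborov's rank method \cite{Raz1990}. It follows the scheme of lifting algebraic degree bounds to rank bounds \cite{PR2018}, with a functional modelled on those for pebbling formulas \cite{BCIP2002} and a digit count from the theory of lifted codes \cite{GKS2013}. The upper bound uses a continuous version of carry-save addition \cite{Wal1964}. It also evaluates a function at several shifted points to avoid boundaries, an idea familiar from approximation by neural networks \cite{LSYZ2021}. Here the shift is proportional to the difference of two pieces, and this makes the result exact.

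Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:lower} proves the exponential blow-up of lattice representations. Section~\ref{sec:upper}, which can be read independently of it, gives the polynomial construction. Section~\ref{sec:final} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{\L{}ukasiewicz logic}
Formulas of \L{}ukasiewicz logic (\L) are built from variables by $\lnot$ and $\oplus$, interpreted on $[0,1]$ as $1-x$ and $\min(1,x+y)$. Minimum and maximum are definable from these. Formulas are trees, so depth $O(\log s)$ implies length $s^{O(1)}$.

Linear functions may have a constant term, and $\|\ell\|$ is the sum of the absolute values of all coefficients of $\ell$. A \emph{McNaughton function} is a continuous function $f:[0,1]^n\to[0,1]$ that agrees at each point with one of finitely many linear functions with integer coefficients. If rational coefficients are allowed, $f$ is a \emph{rational McNaughton function}. By McNaughton's Theorem, \L-formulas represent exactly the McNaughton functions. We write $\TId(x)=\max(0,\min(1,x))$ and note that $\TId$ commutes with $\min$ and $\max$.

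A formula $\phi$ and a set of formulas $\Phi$ represent $f$ in \emph{\L-MODSAT} if every $\x\in[0,1]^n$ extends to a valuation giving value $1$ to all of $\Phi$, and every such extension gives $\phi$ the value $f(\x)$. For a rational linear function $\ell$ written in binary, such a representation of $\TId\circ\,\ell$ is computable in polynomial time \cite[Section~5.2]{PF2022}.

\subsection{Regional formats and definitions by cases}
A \emph{condition} is built by conjunction and disjunction from inequalities $h\geq0$ and $h>0$, where $h$ is linear with integer coefficients. Negations can be absorbed into the inequalities. A \emph{definition by cases} of $f$ consists of linear functions $p_1,\ldots,p_m$ and conditions $C_1,\ldots,C_m$ such that:
\begin{itemize}
\item Every $\x\in[0,1]^n$ satisfies some $C_k$; and
\item $f(\x)=p_k(\x)$ whenever $\x\in[0,1]^n$ satisfies $C_k$.
\end{itemize}
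When the $p_k$ have integer coefficients, its \emph{unary size} is $n+\sum(1+\|\ell\|)$, where the sum is over all occurrences of linear functions $\ell$ in the definition.

A \emph{regional format} is a definition by cases whose conditions are conjunctions of weak inequalities, defining \emph{regions} of the cube with disjoint interiors. It is called pre-closed in \cite{PF2026}. It is \emph{closed} if it has the lattice property: for distinct regions $\Omega_i,\Omega_j$, some $p_k$ satisfies $p_k\leq p_i$ on $\Omega_i$ and $p_k\geq p_j$ on $\Omega_j$.

\subsection{Lattice representations}
An \emph{own piece} of $f$ is a linear function that agrees with $f$ on a nonempty open set. A \emph{lattice formula} is a tree with $\min$ or $\max$ at its inner nodes and linear functions at its leaves. A closed regional format with $m$ regions gives the lattice formula
\begin{equation}\label{eq:maxmin}
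f=\max_j\ \min\{p_k : p_k\geq p_j \text{ on } \Omega_j\},
\end{equation}
which has at most $m^2$ leaves. Without the lattice property, \eqref{eq:maxmin} may be false \cite[Example~5]{PF2022}.

\section{Lattice representations with exponential blow-up}\label{sec:lower}

It is tempting to take a monotone Boolean function that needs large formulas and to read its connectives as $\min$ and $\max$. But the resulting function has value $1/2$ at the midpoint of two minimal true points, so these points lie in different regions. Few regions would therefore force a short disjunctive normal form. We need a hard search problem whose solutions can also be located by a small tree of linear tests.

Fix a large integer $\kappa$. In this section, \emph{polynomially bounded} means at most $2^{O(\kappa)}$. Put
\[
D=\lfloor 2^{\kappa/3}\rfloor,\qquad \Lambda=(D+1)\kappa,\qquad T=\Lambda+1,\qquad Z=\{0,\ldots,T\},
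\]
so that $(D+1)T<2^\kappa$.

\subsection{An averaging principle}
Let $U=\{0,\ldots,\Lambda\}\times\{0,1\}^\kappa$ and $\nu=|U|$. The first coordinate of a vertex $v\in U$ is its \emph{height} $h(v)$, and a \emph{level} consists of all vertices of one height. A vertex $v=(h,s_1\cdots s_\kappa)$ with $h>0$ has the children
\[
v'=(h-1,s_2\cdots s_\kappa0),\qquad v''=(h-1,s_2\cdots s_\kappa1).
\]
Each vertex below the top level has two parents. The $2^\kappa$ downward paths of length $\kappa$ from a vertex of height at least $\kappa$ end at distinct vertices. The \emph{root} is $(\Lambda,0\cdots0)$, and $S_v$ consists of $v$ and its children, if any.

The \emph{constraints at $v$} on an assignment $z\in Z^U$ are:
\begin{itemize}
\item $z_v\leq0$, if $h(v)=0$;
\item $2z_v\leq z_{v'}+z_{v''}+1$, if $h(v)>0$; and
\item $z_v\geq T$, if $v$ is the root.
\end{itemize}
We call $\sigma\in Z^{S_v}$ \emph{bad at $v$} if it violates one of them. The constraints are jointly unsatisfiable. The next result says that, modulo $2$, this cannot be detected on few vertices.

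\begin{lemma}\label{lem:design}
There is $\pi:Z^U\to\F_2$ with $\sum_z\pi(z)=1$ such that
\[
\sum\{\pi(z) : z|_{S_v}=\sigma,\ z|_J=\tau\}=0
\]
whenever $\sigma$ is bad at $v$, $J\subseteq U\setminus S_v$, $|J|\leq D$ and $\tau\in Z^J$.
\end{lemma}
\begin{proof}
For $c\in Z^U$, let $\chi_c$ be the indicator of $\{z:z\leq c\}$. These functions form a basis of the space of functions $Z^U\to\F_2$, and $\chi_c\chi_{c'}=\chi_{\min(c,c')}$. Define $\hat c$ by $\hat c_w=c_w$ at height $0$, and by
\[
\hat c_w=\min\bigl(c_w,\lceil(\hat c_{w'}+\hat c_{w''})/2\rceil\bigr)
\]
elsewhere. Let $E$ be the linear functional with $E(\chi_c)=1$ exactly when $\hat c$ equals $T$ at the root. Write $E(g)=\sum_z\pi(z)g(z)$. Taking $c\equiv T$ gives $\sum_z\pi(z)=1$.

The indicator of the set in the statement is a sum of functions $\chi_c$ with $c=T$ outside $S_v\cup J$. According to the constraint that $\sigma$ violates, this indicator is unchanged by multiplication with one of the following functions $\psi$, where brackets denote indicators:
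\begin{gather*}
[z_v\leq T-1],\\
[z_{v'}\leq\sigma_{v'}]\,[z_{v''}\leq\sigma_{v''}]\,\bigl(1+[z_v\leq\lceil(\sigma_{v'}+\sigma_{v''})/2\rceil]\bigr),\\
1+[z_v\leq0].
\end{gather*}
So it suffices to show that $E(\psi\chi_c)=0$ for such $c$. In the first case $v$ is the root, and this is immediate. In the second, $\psi\chi_c=\chi_{c'}+\chi_{c''}$, where $c''$ adds to $c'$ a bound at $v$ that already follows from the bounds at its children. Hence $\widehat{c'}=\widehat{c''}$, and the two terms cancel under $E$.

In the third case $h(v)=0$ and $\psi\chi_c=\chi_c+\chi_{c'}$, where $c'$ is $c$ with the entry at $v$ set to $0$. Split the heights $1,\ldots,\Lambda$ into $D+1$ blocks of $\kappa$ consecutive heights. One block avoids $J$; let $h$ be its largest height. The nonnegative integers $g_w=T-\hat c_w$ satisfy $g_w=T-c_w$ at height $0$ and
\[
g_w\leq (T-c_w)+(g_{w'}+g_{w''})/2
\]
elsewhere. At most $D+1$ entries of $c$ differ from $T$, so the sum of $g$ over any level is at most $(D+1)T<2^\kappa$. If $h(w)=h$, then $g_w$ is at most the average of $g$ over level $h-\kappa$, and hence $g_w=0$. The same argument applies to $c'$. Thus $\hat c$ and $\widehat{c'}$ agree on level $h$, and therefore at the root.
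\end{proof}

\subsection{Encoding values by pairs of symbols}
We now split each value $z_v$ between two symbols. Only some pairs of symbols will encode a value.

\begin{lemma}\label{lem:gadget}
There are a set $\Sigma$ of polynomially bounded size $R$ and $\Sigma\times\Sigma$ matrices $G_0=I,G_1,\ldots,G_T$ over $\F_2$ such that:
\begin{enumerate}
\item Their supports are disjoint, and the union of the supports contains no product of two $2$-element sets; and
\item The columns of all the matrices $L_z=G_z+I$ lie in one subspace $W$ of dimension at most $R/(2\nu)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $k$ be the least even integer with $(31/32)^{k/2}\leq1/(2\nu T)$, and let $Q=2^k$. Then $k=O(\kappa)$ and $Q\geq T$. Put $\Sigma=(\F_{Q^2})^2$, so $R=Q^4$. Choose $\lambda_1,\ldots,\lambda_T\in\F_{Q^2}^*$ in distinct cosets of $\F_Q^*$. For $z\geq1$, let the row of $L_z$ indexed by $P=(\xi,\eta)$ be the indicator of
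\[
\{P+c\lambda_z(1,\xi) : c\in\F_Q\}.
\]
These $T$ sets meet pairwise only in $P$, so the matrices $I$ and $G_z=L_z+I$ have disjoint supports. The sets all lie on the line through $P$ with slope $\xi$. Distinct points $P$ give distinct lines, which share at most one point. This proves (1).

To bound $\rank L_z$, divide the columns $(x,y)$ into $Q$ classes according to the coset $x+\lambda_z\F_Q$. Each row is supported in one class. In a fixed class, write $x=x_0+\lambda_zt$ with $t\in\F_Q$, and let $y_1,y_2$ be the coordinates of $y$ in an $\F_Q$-basis. A row is then the indicator of a set given by $y_j=a_jt+b_j$ for $j=1,2$. Since $Q-1=\sum_{i<k}2^i$, this indicator is
\[
\prod_{j=1}^2\Bigl(1+\prod_{i<k}\bigl(y_j^{2^i}+a_j^{2^i}t^{2^i}+b_j^{2^i}\bigr)\Bigr).
\]
It is a linear combination of monomials $y_1^{e_1}y_2^{e_2}t^{c_1+c_2}$, where $e_j,c_j<Q$ have no binary digit $1$ in a common position. As a function on $\F_Q$, $t^{c_1+c_2}=t^c$, where $c=c_1+c_2$ if this is less than $Q$, and $c=c_1+c_2+1-Q$ otherwise.

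Suppose that both $e_1$ and $e_2$ have the digit $1$ in positions $2i$ and $2i+1$. Then $c_1$ and $c_2$ have zeros there. No carry leaves position $2i$, and digit $2i+1$ of $c$ is zero. So on each of the $k/2$ pairs of positions, at most $62$ of the $64$ digit patterns of $(e_1,e_2,c)$ occur. Rank does not change under field extension, whence
\[
\rank L_z\leq Q\cdot62^{k/2}=R\,(31/32)^{k/2}\leq R/(2\nu T).
\]
Take for $W$ the sum of the column spaces.
\end{proof}

A pair $(P,P')$ is \emph{valid} if $G_z(P,P')=1$ for some $z$. This $z$ is its \emph{value} $z(P,P')$. For invalid pairs we put $z(P,P')=0$. A \emph{witness} is a triple $(v,\alpha,\beta)$, with $\alpha,\beta\in\Sigma^{S_v}$, such that either some pair $(\alpha_w,\beta_w)$ is invalid, or all are valid and their values are bad at $v$. Its \emph{rectangle} is
\[
\{\bar\alpha\in\Sigma^U:\bar\alpha|_{S_v}=\alpha\}\times\{\bar\beta\in\Sigma^U:\bar\beta|_{S_v}=\beta\}.
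\]

\begin{lemma}\label{lem:rank}
A partition of $\Sigma^U\times\Sigma^U$ into product sets, each contained in the rectangle of a witness, has at least $2^{D-1}$ parts.
\end{lemma}
\begin{proof}
Consider the matrix
\[
M=\sum_{z\in Z^U}\pi(z)\bigotimes_{w\in U}G_{z_w}=\sum_{z\in Z^U}\pi(z)\bigotimes_{w\in U}(I+L_{z_w}).
\]
On expanding, the identity appears with coefficient $1$. The columns of every other term lie in one of the $\nu$ subspaces obtained by restricting a tensor factor to $W$. Hence $\rank M\geq R^\nu/2$.

Restrict $M$ to the rectangle of a witness at $v$. If the witness has an invalid pair, the restriction is zero. Otherwise, let $\sigma$ be its bad assignment. The restriction is
\[
\sum_{z:\ z|_{S_v}=\sigma}\pi(z)\bigotimes_{w\notin S_v}(I+L_{z_w}).
\]
Expand it and group the terms by the set $J$ of factors in which $L$ is chosen and by $z|_J$. By Lemma~\ref{lem:design}, the groups with $|J|\leq D$ vanish. The columns of the others lie in subspaces obtained by restricting $D$ factors to $W$. So the restriction has rank at most $\nu^D(2\nu)^{-D}R^\nu=2^{-D}R^\nu$. The claim follows from subadditivity of rank.
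\end{proof}

\subsection{Locating witnesses by linear tests}
Although Lemma~\ref{lem:rank} makes witnesses hard to find globally, they are easy to find at a given vertex.

\begin{lemma}\label{lem:search}
For each $v$ there is a decision tree with at most $(R^3+1)^{14}$ leaves that asks membership questions about unknown sets $\mathcal A,\mathcal B\subseteq\Sigma^{S_v}$, never repeats a question, and outputs a witness $(v,\alpha,\beta)$ with $(\alpha,\beta)\in\mathcal A\times\mathcal B$ whenever one exists.
\end{lemma}
\begin{proof}
A \emph{scan} asks about the members of a list until the first positive answer. It has at most $R^3+1$ outcomes. Two scans find $\alpha^0\in\mathcal A$ and $\beta^0\in\mathcal B$, or show that a set is empty.

For each $w\in S_v$, two scans look for $\alpha\in\mathcal A$ with $\alpha_w\neq\alpha^0_w$ and for $\beta\in\mathcal B$ with $\beta_w\neq\beta^0_w$. If both exist, one of the four resulting pairs is invalid at $w$, by Lemma~\ref{lem:gadget}(1), and we are done. So suppose that at each $w$ one of the two sets is constant.

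Two more scans look for an invalid coordinate in a pair $(\alpha,\beta^0)$ or $(\alpha^0,\beta)$. If there is none, then all coordinates of all pairs in $\mathcal A\times\mathcal B$ are valid, and
\[
z(\alpha_w,\beta_w)=z(\alpha_w,\beta^0_w)+z(\alpha^0_w,\beta_w)-z(\alpha^0_w,\beta^0_w).
\]
There are at most two constraints at $v$, and they are linear. The amount by which each is violated is thus a known function of $\alpha$ plus a known function of $\beta$. Two scans in decreasing order maximize it. Altogether we use at most $14$ scans, and repeated questions can be omitted.
\end{proof}

We pass to a cube with coordinates $t$, $a_{v,\alpha}$ and $b_{v,\beta}$, for $v\in U$ and $\alpha,\beta\in\Sigma^{S_v}$. For $\bar\alpha,\bar\beta\in\Sigma^U$, define two of its vertices:
\begin{align*}
A(\bar\alpha)&:\quad t=0,\quad a_{v,\alpha}=[\bar\alpha|_{S_v}=\alpha],\quad b=0;\\
B(\bar\beta)&:\quad t=1,\quad a=0,\quad b_{v,\beta}=[\bar\beta|_{S_v}=\beta].
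\end{align*}
For $w\in S_v$, let $a_v^w(P)=\sum_{\alpha:\,\alpha_w=P}a_{v,\alpha}$, and define $b_v^w$ likewise. The \emph{consistency functions} are
\[
\sum_\alpha a_{v,\alpha}-(1-t),\quad \sum_\beta b_{v,\beta}-t,\quad a_v^w(P)-a_w^w(P),\quad b_v^w(P)-b_w^w(P)
\]
and their negatives. They vanish at all $A(\bar\alpha)$ and $B(\bar\beta)$. Put $\Gamma=300TR^3$ and $\gamma=1/\Gamma$. A point of the cube is \emph{central} if $|t-1/2|\leq\gamma$ and all consistency functions are at most $\gamma$ there.

A \emph{test tree} has an integer linear function $g$ at each inner node, with a \emph{yes} branch and a \emph{no} branch. At a given point, the yes branch is allowed if $g\geq-1$, and the no branch is allowed if $g\leq1$. A leaf is \emph{reachable} if all branches on its path are allowed.

\begin{lemma}\label{lem:tree}
There is a test tree, with polynomially bounded size and coefficients, whose leaves are labelled by witnesses so that the following holds. If a leaf labelled $(v,\alpha,\beta)$ is reachable at a central point, then $a_{v,\alpha}\geq\gamma$ and $b_{v,\beta}\geq\gamma$ at that point.
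\end{lemma}
\begin{proof}
For $p,q\in\mathbb R^\Sigma$, let $\zeta(p,q)$ be the maximum of the $2R$ linear functions
\begin{equation}\label{eq:zeta}
\begin{gathered}
\sum_{P'}z(P,P')q(P')-T\sum_{P'\neq P}p(P'),\\
\sum_{P'}z(P',P)p(P')-T\sum_{P'\neq P}q(P'),
\end{gathered}
\end{equation}
for $P\in\Sigma$. It is $T$-Lipschitz for the $\ell_1$ norm. If $p,q$ are probability vectors, each function in \eqref{eq:zeta} is at most the expectation of $z$ under $p\times q$, since $0\leq z\leq T$. If moreover all pairs in the support of $p\times q$ are valid, then $p$ or $q$ is a point mass by Lemma~\ref{lem:gadget}(1). In that case $\zeta(p,q)$ equals the expectation. Write $\zeta_v=\zeta(2a_v^v,2b_v^v)$.

The tree begins with a path of no branches. Along it, the vertices $v$ are taken in order of increasing height, and for each $\ell$ in \eqref{eq:zeta} we test
\[
16\,\ell(2a_v^v,2b_v^v)-16h(v)-3.
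\]
An allowed yes branch implies $\zeta_v\geq h(v)+1/8$. If all no branches for $v$ are allowed, then $\zeta_v\leq h(v)+1/4$. Each yes branch leads to the tree of Lemma~\ref{lem:search} for $v$, and the end of the path leads to that tree for the root. In these subtrees, we replace the questions about $\alpha$ and $\beta$ by the tests $\Gamma a_{v,\alpha}-2$ and $\Gamma b_{v,\beta}-2$. Leaves without an output receive an arbitrary witness.

Let a leaf of a subtree for $v$ be reachable at a central point. The answers on its path are consistent with a set $\mathcal A$ such that
\[
\{\alpha:a_{v,\alpha}>3\gamma\}\subseteq\mathcal A\subseteq\{\alpha:a_{v,\alpha}\geq\gamma\},
\]
and with an analogous set $\mathcal B$. By Lemma~\ref{lem:search}, it suffices to show that $\mathcal A\times\mathcal B$ contains a witness at $v$. Suppose that it does not.

The vector $(2a_{v,\alpha})_\alpha$ has mass within $4\gamma$ of $1$, of which at most $6R^3\gamma$ lies outside $\mathcal A$. Delete this part and rescale to a probability vector $\tilde a$. The marginal of $\tilde a$ at $w\in S_v$ is within $\ell_1$ distance
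\[
(12R^3+4+2R)\gamma\leq18R^3\gamma
\]
of $2a_w^w$. Define $\tilde b$ likewise, and let $e_w$ be the expectation of $z(\alpha_w,\beta_w)$ under $\tilde a\times\tilde b$. All pairs involved are valid, so
\[
|e_w-\zeta_w|\leq36TR^3\gamma<1/8\qquad(w\in S_v).
\]
As no pair is a witness, the numbers $e_w$ satisfy the constraints at $v$.

Suppose first that the subtree was entered by a yes branch. Then $e_v>h(v)$. If $h(v)=0$, this contradicts $e_v\leq0$. Otherwise the tests for both children were answered no, so $e_{v'},e_{v''}<h(v)-5/8$. This gives $e_v<h(v)-1/8$, again a contradiction. Finally, at the end of the path $v$ is the root and $e_v<\Lambda+3/8$, which contradicts $e_v\geq T$.
\end{proof}

\subsection{From the tree to a McNaughton function}
A linear function $p$ \emph{separates} $(\bar\alpha,\bar\beta)$ if $p(A(\bar\alpha))\geq1$ and $p(B(\bar\beta))\leq0$. Call $p$ \emph{harmless} if all pairs that it separates, if any, lie in the rectangle of one witness. We build a function that descends from the points $A$ to the points $B$ using only harmless pieces.

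\begin{lemma}\label{lem:function}
There is a McNaughton function $f$, with a regional format of polynomially bounded unary size, such that $f=1$ at all $A(\bar\alpha)$, $f=0$ at all $B(\bar\beta)$, and every own piece of $f$ is harmless.
\end{lemma}
\begin{proof}
Number the leaves of the test tree $1,\ldots,K$, placing the no subtree before the yes subtree at every node. Let $H$ be the largest norm of a test, and put
\[
\Theta=5KH\Gamma,\qquad u=\Theta(2t-1),\qquad \tilde g=g+H(2t-1)
\]
for each test $g$. Where $0\leq u\leq5K$, we have $|t-1/2|\leq\gamma$ and $g\leq\tilde g\leq g+1$.

\emph{The functions at the leaves.} Let leaf $j$ be labelled $(v,\alpha,\beta)$. For integers $0\leq\lambda,\mu\leq\Gamma(\Theta+4)$, consider
\begin{align*}
q_1&=\Theta(1-t)+5j-\lambda a_{v,\alpha},\\
q_2&=\lambda a_{v,\alpha}-\mu b_{v,\beta}+t,\\
q_3&=\mu b_{v,\beta}-(\Theta+1)t,
\end{align*}
and let $r_j=\max_{\lambda,\mu}\min(q_1,q_2,q_3)$. Since $q_1+q_2+q_3=5j-u$, we have $r_j\leq0$ where $u=5j$.

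Where $u=5(j-1)$ and $a_{v,\alpha},b_{v,\beta}\geq\gamma$, we have $r_j\geq1$. Indeed, take the least $\mu$ with $q_3\geq1$ and then the least $\lambda$ with $q_2\geq1$. Both are in the allowed range. As the coordinates are at most $1$, minimality gives $q_2,q_3\leq2$, and so $q_1\geq1$.

\emph{The function $f$.} If $g_1,\ldots,g_d$ are the tests on the path to leaf $j$, put
\[
c_j=\tilde g_1\circ_1\bigl(\tilde g_2\circ_2(\cdots(\tilde g_d\circ_d r_j)\cdots)\bigr),
\]
where $\circ_i$ is $\min$ if the path takes the yes branch at $g_i$, and $\max$ otherwise. Let $G=\TId(\min_e(1-\Gamma e))$, where $e$ ranges over the consistency functions. Define
\[
f=\begin{cases}
G,& u\leq0,\\
\min(G,\TId c_j),& 5(j-1)\leq u\leq5j,\quad 1\leq j\leq K,\\
0,& u\geq5K.
\end{cases}
\]

\emph{Continuity.} We check that the cases agree on the hyperplanes $u=5j$. This is clear where $G=0$, and all other points of these hyperplanes are central. Let $c_j[s]$ be $\TId c_j$ with $r_j$ replaced by the constant $s$.

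If leaf $j$ is not reachable, then $c_j$ involves a minimum with some $\tilde g<0$ or a maximum with some $\tilde g>1$. In this case $\TId c_j$ does not depend on $r_j$. If the leaf is reachable, Lemma~\ref{lem:tree} lets us use the bounds on $r_j$ above. In either case,
\[
\TId c_j=c_j[1]\ \text{ where } u=5(j-1),\qquad \TId c_j=c_j[0]\ \text{ where } u=5j.
\]
The path to leaf $1$ uses only $\max$, so $c_1[1]=1$. The path to leaf $K$ uses only $\min$, so $c_K[0]=0$. Let the paths to leaves $j$ and $j+1$ part at the test $g$. From there, the first uses $\max$ and then only $\min$, while the second uses $\min$ and then only $\max$. With $0$ and $1$ respectively at the leaves, both truncated subexpressions equal $\TId\tilde g$. Hence $c_j[0]=c_{j+1}[1]$.

So $f$ is a McNaughton function. It has the required values at the points $A$, where $u<0$ and $G=1$, and at the points $B$, where $u=\Theta$.

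\emph{The pieces.} Every own piece is one of $0$, $1$, $1-\Gamma e$, $\tilde g$, $q_1$, $q_2$, $q_3$. The functions $0$, $\tilde g$ and $q_3$ are at most $0$ at all points $A$. The functions $1$, $1-\Gamma e$ and $q_1$ are at least $1$ at all points $B$. None of these separates any pair. If $q_2$ separates $(\bar\alpha,\bar\beta)$, then $a_{v,\alpha}=1$ at $A(\bar\alpha)$ and $b_{v,\beta}=1$ at $B(\bar\beta)$. The pair then lies in the rectangle of $(v,\alpha,\beta)$.

\emph{The regions.} The function $r_j$ depends on only three coordinates. Hence the hyperplanes on which two of its linear functions agree cut the $j$-th slab into a polynomially bounded number of convex cells, on each of which $r_j$ is linear. On such a cell, and also where $u\leq0$, we can write
\[
f=\ell_1\circ_1\bigl(\ell_2\circ_2(\cdots(\ell_{d-1}\circ_{d-1}\ell_d)\cdots)\bigr).
\]
Here the $\ell_i$ are linear, $d$ is polynomially bounded, and the first two operations are the maximum with $0$ and the minimum with $1$.

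For $2\leq i<d$, let $\mathrm{lo}_i$ be the largest of those $\ell_1,\ldots,\ell_i$ that enter by $\max$, and let $\mathrm{hi}_i$ be the smallest of those that enter by $\min$. By induction, as long as $\mathrm{lo}_i\leq\mathrm{hi}_i$, the value of $f$ is that of the subexpression starting at $\ell_{i+1}$, clamped to $[\mathrm{lo}_i,\mathrm{hi}_i]$. Take the largest such $i$. If $i<d-1$, then $\ell_{i+1}$ either enters by $\min$ and lies below this interval, or enters by $\max$ and lies above it. In all cases $f$ is the median of $\mathrm{lo}_i$, $\ell_{i+1}$ and $\mathrm{hi}_i$.

Classify the points of the cell by this $i$, by the first indices attaining $\mathrm{lo}_i$ and $\mathrm{hi}_i$, and by whether $\ell_{i+1}$ is below, in or above the interval. There are at most $3d^3$ classes. Each is given by a conjunction of comparisons between the functions $\ell_1,\ldots,\ell_d$, and $f$ is linear on it. The closures of the full-dimensional classes, together with $\{u\geq5K\}$, form the required regional format.
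\end{proof}

We can now state the result of this section.

\begin{theorem}\label{thm:lower}
There is $\varepsilon>0$ such that, for infinitely many $s$, some McNaughton function $f$ has a regional format of unary size $s$ and the following property. Every lattice formula $\psi$ in the own pieces of $f$ with $|\TId\psi-f|<1/2$ on the cube has at least $2^{s^\varepsilon}$ leaves. In particular, every closed regional format of $f$ with full-dimensional regions has at least $2^{s^\varepsilon/2}$ regions.
\end{theorem}
\begin{proof}
Take $f$ from Lemma~\ref{lem:function}. For every pair $(\bar\alpha,\bar\beta)$ we have
\[
\psi(A(\bar\alpha))>1/2>\psi(B(\bar\beta)).
\]
Descend in $\psi$ while keeping these inequalities. At a maximum, take the first child that exceeds $1/2$ at $A(\bar\alpha)$. At a minimum, take the first child that is below $1/2$ at $B(\bar\beta)$. Each choice depends on only one member of the pair, so the pairs arriving at a given leaf form a product set.

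The piece at that leaf has integer coefficients, so it separates all these pairs. As it is harmless, Lemma~\ref{lem:rank} shows that there are at least $2^{D-1}$ leaves. Since $2^\kappa\leq s\leq2^{O(\kappa)}$ and $D=\lfloor2^{\kappa/3}\rfloor$, the first claim follows. The second follows from \eqref{eq:maxmin}.
\end{proof}

\section{A polynomial-size explicit twin}\label{sec:upper}

We now allow lattice formulas to use linear functions other than the pieces. As long as their coefficients are small integers, each of them is cheap in \L.

\begin{lemma}\label{lem:linear}
For every linear function $\ell$ with integer coefficients, $\TId\circ\,\ell$ is represented by an \L-formula of depth $O(\log(\|\ell\|+2))$, computable in time polynomial in $n+\|\ell\|$.
\end{lemma}
\begin{proof}
Write $\ell=y_1+\cdots+y_r-e$, where $r\leq\|\ell\|$, each $y_i$ is a variable or its negation, and $e$ is an integer. We may assume $0\leq e<r$, since otherwise $\TId\circ\,\ell$ is constant. The functions
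\[
\mathrm{carry}(x,y,z)=\TId(x+y+z-1),\qquad \mathrm{digit}(x,y,z)=x+y+z-2\,\mathrm{carry}(x,y,z)
\]
map $[0,1]^3$ into $[0,1]$. By McNaughton's Theorem, two fixed formulas represent them.

A \emph{row} is a finite sequence $(a_j)$ of formulas, with value $\sum_j2^ja_j$. Applying the two formulas in every position, and moving the carries up one position, replaces three rows by two with the same total value. Start from the $r$ one-term rows $y_i$ and process disjoint triples in parallel. After $O(\log(r+2))$ rounds, and padding with zeros, we have two rows $(a_j)$ and $(b_j)$ with total value $y_1+\cdots+y_r$. Their length $J$ and their depth are $O(\log(r+2))$, and we may assume $e<2^J$.

Let $e_j$ be the binary digits of $e$. Put $U_J=0$ and
\[
U_j=2U_{j+1}+a_j+b_j-e_j,
\]
so that $U_0=\ell$. The clamp of $U_j$ to $[-2,2]$ is
\[
\bar U_j=-2+\sum_{d=-2}^{1}\TId(U_j-d).
\]
Since $-1\leq a_j+b_j-e_j\leq2$, the recursion maps each of $[2,\infty)$ and $(-\infty,-2]$ into itself. Hence, for $-2\leq d\leq1$,
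\[
\TId(U_j-d)=\TId(2\bar U_{j+1}+a_j+b_j-e_j-d).
\]
The right side is one of eight fixed McNaughton functions of $a_j$, $b_j$ and the four truncations for $j+1$. So each step adds constant depth, and after $J$ steps we obtain $\TId(U_0)$.
\end{proof}

It remains to write $f$ as a short lattice formula in linear functions with small coefficients. A natural attempt adds to each piece a multiple of the largest violation of its inequalities, and takes the minimum. The multiplier, however, may have to be exponential, because of the constants in Hoffman's error bound \cite{Hof1952}.

\begin{example}
The function $f=\max(0,x_n-x_0)$ vanishes on the region given by $x_1\leq x_0$ and $x_{i+1}-x_0\leq2(x_i-x_0)$, for $1\leq i<n$. At the point $x_i=(2^i-1)/2^n$, each inequality is violated by only $2^{-n}$, while $f=1-2^{-n}$. The multiplier for this region must be at least $2^n-1$.
\end{example}

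We therefore never test the conditions at $\x$ alone. To tell whether $f(\x)$ is $p_i(\x)$ or $p_j(\x)$, it suffices to evaluate $f$ at a point whose distance from $\x$ is a small fraction of $\delta=p_i(\x)-p_j(\x)$. Among polynomially many such points, one avoids all boundaries by a margin proportional to $\delta$.

Let $f:[0,1]^n\to\mathbb R$ be continuous, with a definition by cases $p_1,\ldots,p_m$, $C_1,\ldots,C_m$. For now the pieces may have real coefficients. Let $N\geq m$ be the number of occurrences of inequalities, and let $\mathcal H$ be the set of their linear functions. We may assume $0\notin\mathcal H$, by writing trivial inequalities as $\pm1\geq0$.

We use homogeneous coordinates. For $\ell=\gamma_0+\sum_{i\geq1}\gamma_ix_i$ and $Y\in\mathbb R^{n+1}$, write $\ell[Y]=\sum_{i\geq0}\gamma_iY_i$. On the convex cone
\[
\mathcal C=\{Y: Y_0>0,\ 0\leq Y_i\leq Y_0\text{ for all } i\},
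\]
put $\check Y=(Y_1,\ldots,Y_n)/Y_0$ and $F[Y]=Y_0f(\check Y)$. Thus $F[Y]=p_k[Y]$ whenever $\check Y$ satisfies $C_k$.

Let $\rho_k[Y]$ be obtained from $C_k$ by replacing each inequality by its value $h[Y]$, conjunction by $\min$ and disjunction by $\max$. By induction on $C_k$, for $Y\in\mathcal C$ and $\delta>0$:
\begin{itemize}
\item[(a)] If $\rho_k[Y]>0$, then $\check Y$ satisfies $C_k$; and
\item[(b)] If $\check Y$ satisfies $C_k$ and $|h[Y]|\geq\delta$ for all $h\in\mathcal H$, then $\rho_k[Y]\geq\delta$.
\end{itemize}

Choose an integer vector $V\in\mathcal C$ with $V_0=N$ and $h[V]\neq0$ for all $h\in\mathcal H$. To do so, pick $V_1,\ldots,V_n\in\{0,\ldots,N\}$ in turn. Each $h$ whose last nonzero coefficient has index $i$ excludes at most one value of $V_i$. Put
\[
B=\Bigl\lceil2N\max_{j,k}\bigl|(p_k-p_j)[V]\bigr|\Bigr\rceil,\qquad K=2B+1.
\]
For $i,j,k\in\{1,\ldots,m\}$ and $\theta\in\{0,\ldots,N\}$, define
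\begin{equation}\label{eq:w}
\begin{gathered}
\delta=p_i(\x)-p_j(\x),\qquad Y=K\cdot(1,\x)+2\theta\delta V,\\
w_{ijk\theta}(\x)=\min\bigl\{\delta,\ \rho_k[Y],\ (p_k-p_j)[Y]-B\delta\bigr\}.
\end{gathered}
\end{equation}
Both $\delta$ and $Y$ are linear in $\x$, so $w_{ijk\theta}$ is a lattice formula.

\begin{lemma}\label{lem:identity}
For every $\x\in[0,1]^n$,
\begin{equation}\label{eq:identity}
f(\x)=\min_j\Bigl(p_j(\x)+\max\bigl\{0,\ \max_{i,k,\theta}w_{ijk\theta}(\x)\bigr\}\Bigr).
\end{equation}
\end{lemma}
\begin{proof}
Suppose that $\delta>0$ in \eqref{eq:w}. The points $K\cdot(1,\x)+\tau V$ with $\tau\geq0$ lie in $\mathcal C$. Along this ray, $F-p_j$ is continuous and piecewise linear in $\tau$, with slopes among the numbers $(p_k-p_j)[V]$. Taking $\tau=2\theta\delta$ gives
\begin{equation}\label{eq:lipschitz}
\bigl|F[Y]-p_j[Y]-K\bigl(f(\x)-p_j(\x)\bigr)\bigr|\leq B\delta.
\end{equation}

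We first claim that $w_{ijk\theta}(\x)>0$ implies $f(\x)>p_j(\x)$. Indeed, in this case $\delta>0$, and $F[Y]=p_k[Y]$ by (a). Hence $F[Y]-p_j[Y]>B\delta$, and the claim follows from \eqref{eq:lipschitz}.

Next, we claim that if $f(\x)=p_i(\x)>p_j(\x)$, then $w_{ijk\theta}(\x)=\delta$ for some $k$ and $\theta$. For $h\in\mathcal H$, we have
\[
h[Y]=Kh(\x)+2\theta\delta\,h[V],
\]
and $h[V]$ is a nonzero integer. So $|h[Y]|<\delta$ for at most one $\theta$. As there are $N+1$ values of $\theta$, one of them gives $|h[Y]|\geq\delta$ for all $h\in\mathcal H$. Choose $k$ such that $\check Y$ satisfies $C_k$. Then $\rho_k[Y]\geq\delta$ by (b), and \eqref{eq:lipschitz} gives
\[
(p_k-p_j)[Y]-B\delta\geq K\delta-2B\delta=\delta.
\]
This proves the second claim.

Consider the $j$-th term of the minimum in \eqref{eq:identity}. It is at least $f(\x)$: this is clear if $f(\x)\leq p_j(\x)$, and follows from the second claim otherwise. For an index $j$ with $f(\x)=p_j(\x)$, the first claim shows that the term equals $f(\x)$.
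\end{proof}

Moving $p_j$ inside the maxima and minima turns \eqref{eq:identity} into a lattice formula with $O(N^4)$ leaves. Its leaves are pieces and functions of the forms
\begin{equation}\label{eq:leaves}
\begin{gathered}
p_j+Kh+2\theta\,h[V]\,(p_i-p_j),\\
p_j+K(p_k-p_j)+\bigl(2\theta\,(p_k-p_j)[V]-B\bigr)(p_i-p_j).
\end{gathered}
\end{equation}
No linear program is needed to compute it. We arrive at the main result.

\begin{theorem}\label{thm:main}
There is an algorithm that, given a definition by cases of unary size $s$ of a McNaughton function $f:[0,1]^n\to[0,1]$, computes in time $s^{O(1)}$ an \L-formula in $n$ variables that represents $f$. The formula has depth $O(\log s)$ and length $s^{O(1)}$. The implied constants do not depend on $n$.
\end{theorem}
\begin{proof}
A Boolean formula can be transformed in polynomial time into an equivalent one of logarithmic depth \cite{Spi1971}. Replacing $s$ by a polynomial in $s$, we may thus assume that all conditions have depth $O(\log s)$. With balanced trees for the outer minima and maxima, \eqref{eq:identity} becomes a binary lattice formula of depth $O(\log s)$.

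We have $N\leq s$, and the entries of $V$ are at most $N$. So $|h[V]|$ and $|(p_k-p_j)[V]|$ are at most $s^2$, and $B,K=O(s^3)$. Hence the functions \eqref{eq:leaves} have integer coefficients and norm $O(s^4)$.

Since $f=\TId\circ f$, we may truncate every leaf. Replace each truncated leaf by its formula from Lemma~\ref{lem:linear}, and each $\min$ and $\max$ by its definition in \L. The result represents $f$ and has depth $O(\log s)$. It can therefore be written out in polynomial time.
\end{proof}

The result applies to the regional format computed in \cite{PF2025} from a ReLU network with integer weights and truncated output. Such a network has an explicit twin of length polynomial in the unary size of that format, which may itself be exponential in the size of the network. The functions of Theorem~\ref{thm:lower} also have polynomial-length \L-formulas.

When every boundary between regions is a true change of slope, the inequalities disappear from the bound.

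\begin{corollary}\label{cor:intrinsic}
Let a McNaughton function on $[0,1]^n$ have a regional format with $m$ full-dimensional regions and pieces of norm at most $c$. Suppose that any two regions meeting in dimension $n-1$ have different pieces. Then it is represented by an \L-formula of length $(n+m+c)^{O(1)}$.
\end{corollary}
\begin{proof}
A facet of $\Omega_i$ that is not on the boundary of the cube meets another region $\Omega_j$ in dimension $n-1$. There $p_i=p_j$, so the hyperplane of the facet is $\{p_i=p_j\}$. Thus each region is cut out of the cube by at most $m$ inequalities $\pm(p_i-p_j)\geq0$, and Theorem~\ref{thm:main} applies.
\end{proof}

Finally, the number of leaves in \eqref{eq:identity} does not depend on the coefficients. This yields a correction of the lattice-based method of \cite{PF2022,PF2026} in its original setting.

\begin{corollary}\label{cor:modsat}
From any regional format of a rational McNaughton function, with coefficients in binary and with or without the lattice property, a representation in \L-MODSAT can be computed in polynomial time.
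\end{corollary}
\begin{proof}
Clear any denominators in the inequalities and form \eqref{eq:identity}. As the conditions are conjunctions, it is a minimum of maxima of minima, and can be arranged in logarithmic depth. Its leaves have rational coefficients of polynomial binary length. Represent each truncated leaf in \L-MODSAT, using disjoint sets of auxiliary variables. Take the union of the side formulas, and combine the main formulas by $\min$ and $\max$.
\end{proof}

\section{Final remarks and conclusions}\label{sec:final}

For continuous functions described with unary integer coefficients, definitions by cases can be translated into plain \L{}ukasiewicz logic at polynomial cost. The same cannot be done with min--max formulas in a function's own pieces, even when the regions are convex and an error below $1/2$ is tolerated. By Lemma~\ref{lem:identity}, polynomially many further linear functions close this exponential gap.

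Two questions remain. We do not know whether Corollary~\ref{cor:intrinsic} holds when adjacent regions may share a piece, in which case their boundary may have large coefficients unrelated to the slopes. Also, Theorem~\ref{thm:lower} concerns formulas. It does not decide whether circuits of minima and maxima, which may reuse intermediate values, have polynomial size in the own pieces of a function with few convex regions.

We have made no attempt to optimize the exponents. The constant $\varepsilon$ in Theorem~\ref{thm:lower} is very small, and the polynomial in Theorem~\ref{thm:main} has a large degree. Reducing the latter is a natural next step towards using explicit twins in verification.

\begin{thebibliography}{99}

\bibitem{Agu1998}
S.~Aguzzoli, \emph{The complexity of McNaughton functions of one variable}, Adv. in Appl. Math. \textbf{21} (1998), 58--77.

\bibitem{BCIP2002}
J.~Buresh-Oppenheim, M.~Clegg, R.~Impagliazzo, and T.~Pitassi, \emph{Homogenization and the polynomial calculus}, Comput. Complexity \textbf{11} (2002), 91--108.

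\bibitem{CDM2000}
R.~Cignoli, I.~D'Ottaviano, and D.~Mundici, \emph{Algebraic foundations of many-valued reasoning}, Kluwer, 2000.

\bibitem{GKS2013}
A.~Guo, S.~Kopparty, and M.~Sudan, \emph{New affine-invariant codes from lifting}, Proc. ITCS, 2013.

\bibitem{Hof1952}
A.~J. Hoffman, \emph{On approximate solutions of systems of linear inequalities}, J. Res. Nat. Bur. Standards \textbf{49} (1952), 263--265.

\bibitem{KW1990}
M.~Karchmer and A.~Wigderson, \emph{Monotone circuits for connectivity require super-logarithmic depth}, SIAM J. Discrete Math. \textbf{3} (1990), 255--265.

\bibitem{LSYZ2021}
J.~Lu, Z.~Shen, H.~Yang, and S.~Zhang, \emph{Deep network approximation for smooth functions}, SIAM J. Math. Anal. \textbf{53} (2021), 5465--5506.

\bibitem{McN1951}
R.~McNaughton, \emph{A theorem about infinite-valued sentential logic}, J. Symbolic Logic \textbf{16} (1951), 1--13.

\bibitem{Mun1994}
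D.~Mundici, \emph{A constructive proof of McNaughton's theorem in infinite-valued logic}, J. Symbolic Logic \textbf{59} (1994), 596--602.

\bibitem{Ovc2002}
S.~Ovchinnikov, \emph{Max-min representation of piecewise linear functions}, Beitr\"age Algebra Geom. \textbf{43} (2002), 297--302.

\bibitem{PY1990}
M.~S. Paterson and F.~F. Yao, \emph{Efficient binary space partitions for hidden-surface removal and solid modeling}, Discrete Comput. Geom. \textbf{5} (1990), 485--503.

\bibitem{PR2018}
T.~Pitassi and R.~Robere, \emph{Lifting Nullstellensatz to monotone span programs over any field}, Proc. STOC, 2018.

\bibitem{PF2022}
S.~Preto and M.~Finger, \emph{Efficient representation of piecewise linear functions into \L{}ukasiewicz logic modulo satisfiability}, Math. Structures Comput. Sci. \textbf{32} (2022), 1119--1144.

\bibitem{PF2025}
S.~Preto and M.~Finger, \emph{Regional, lattice and logical representations of neural networks}, Proc. LSFA 2024, arXiv:2506.05834.

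\bibitem{PF2026}
S.~Preto and M.~Finger, \emph{A polynomial-size logical twin for neural networks}, arXiv:2611.01146, 2026.

\bibitem{Raz1990}
A.~A. Razborov, \emph{Applications of matrix methods to the theory of lower bounds in computational complexity}, Combinatorica \textbf{10} (1990), 81--93.

\bibitem{Spi1971}
P.~M. Spira, \emph{On time-hardware complexity tradeoffs for Boolean functions}, Proc. 4th Hawaii Symposium on System Sciences, 1971, 525--527.

\bibitem{TM1999}
J.~M. Tarela and M.~V. Mart\'inez, \emph{Region configurations for realizability of lattice piecewise-linear models}, Math. Comput. Modelling \textbf{30} (1999), 17--27.

\bibitem{VEF2026}
\emph{Virtual extended formulations from efficient optimization}, preprint, arXiv:2612.21167, 2026.

\bibitem{Wal1964}
C.~S. Wallace, \emph{A suggestion for a fast multiplier}, IEEE Trans. Electronic Computers \textbf{EC-13} (1964), 14--17.

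\bibitem{ZB2024}
Y.~Zhang and H.~B\"olcskei, \emph{Extracting formulae in many-valued logic from deep neural networks}, arXiv:2401.12113, 2024.

\end{thebibliography}

\end{document}
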